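# The exact uniform almost sure rate of kernel density estimation for a strongly mixing process on a Riemannian manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Pelletier's kernel density estimator on a compact Riemannian manifold of dimension $d$. The observations are stationary, have bounded pairwise densities, and satisfy $\alpha(k)=O(k^{-\nu})$ with $\nu>2$. Under standard regularity conditions on the bandwidth $h_n$, the uniform almost sure rate $\sqrt{\log n/(nh_n^d)}$ holds for all such processes if and only if
$$\sum_n (nh_n^d\log n)^{-(\nu+1)/2}<\infty .$$
When the series converges, the law of the logarithm holds with the same constant as for independent data, uniformly in the bandwidth. We also find the exact conditions for convergence in probability. The kernel need only have compact support and bounded variation.

**Key words:** Kernel density estimator, Riemannian manifolds, Strong mixing, Law of the logarithm, Uniformity in bandwidth.

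## 1 Introduction

For independent Euclidean data, the uniform error of a kernel density estimator is well understood. Stute (1982) and Giné and Guillou (2002) found its exact almost sure size. Einmahl and Mason (2005) and Varron (2008) obtained results that are uniform in the bandwidth. On a Riemannian manifold, the estimator of Pelletier (2005) was studied further by Henry and Rodriguez (2009); see Bae and Polonik (2026) for recent work on kernel smoothing in this setting.

For dependent data, the literature gives sufficient conditions. We refer to Yu (1993) and Neumann (1998) for absolutely regular processes, and to Liebscher (1996) and Hansen (2008) for strongly mixing ones. When $\alpha(k)=O(k^{-\nu})$, Hansen's almost sure result needs $\nu>d+3$. The recent maximal inequalities of Dedecker et al. (2026) concern geometric mixing rates, and Lovas and Tukora (2026) treat a different, median-of-means estimator.

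The closest work is that of Abdillahi Isman, Nefzi, Mbaye, Khardani and Yao. Their Theorem 3.6 gives Pelletier's estimator the uniform almost sure rate $h_n^2+\sqrt{\log n/(nh_n^d)}$. It is stated for $\nu>3$ and, up to logarithms, $h_n^d\gg n^{-(\nu-3)/(\nu+1)}$. The proof of its uniform part uses the stronger conditions $\nu>d+3$ and $h_n^d\gg n^{-(\nu-d-3)/(\nu+d+3)}$.

We replace these conditions by a necessary and sufficient one, for every $\nu>2$ and every $d$. The critical bandwidth is
$$h_n^d=(n\log n)^{-(\nu-1)/(\nu+1)} .$$
We also identify the limiting constant. To our knowledge, neither the criterion nor the limit in this range was known, even for Euclidean data.

The main obstacle is that deviation inequalities under polynomial mixing contain a polynomial term, which a union bound multiplies by the number of locations. We avoid this loss with a combinatorial lemma (Lemma 6.3). It shows that, simultaneously over any polynomial number of functions, only boundedly many block sums are large.

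Section 2 fixes the setting, Section 3 states the results, and Section 4 illustrates them. Section 5 concludes, and Section 6 contains the proofs.

## 2 General setting and notations

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. Write $d(\cdot,\cdot)$ for its distance and $\mu$ for its volume measure. The volume density $\theta_x(y)$ is the Jacobian of $\exp_x$ at $\exp_x^{-1}(y)$. It is smooth and positive for $d(x,y)<\mathrm{inj}(\mathcal M)$, and $\theta_x(x)=1$. Put $\bar h=\min\{e^{-1},\mathrm{inj}(\mathcal M)/4\}$.

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary $\mathcal M$-valued process on a complete probability space, with mixing coefficients
$$\alpha(k)=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge k)\big\}.$$
For $0<h\le\bar h$, the estimator and its uniform deviation are
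$$\widehat f_{n,h}(x)=\frac1{nh^d}\sum_{i=1}^n g_{x,h}(X_i),\qquad g_{x,h}(y)=\frac{K(d(x,y)/h)}{\theta_x(y)},$$
$$\Delta_n(h)=\sup_{x\in\mathcal M}\big|\widehat f_{n,h}(x)-\mathbb E\widehat f_{n,h}(x)\big| ,$$
where $g_{x,h}(y)=0$ if $d(x,y)>h$.

### Assumptions

Fix $\nu>2$.

**H1:** $K:[0,\infty)\to\mathbb R$ has bounded variation, vanishes outside $[0,1]$, and satisfies $\int_{\mathbb R^d}K(\|v\|)\,dv=1$.

**H2:** $\alpha(k)=O(k^{-\nu})$.

**H3:** $X_0$ has a continuous density $f$ with respect to $\mu$.

**H4:** The pairs $(X_0,X_k)$, $k\ge1$, have densities bounded uniformly in $k$.

The kernel is fixed and satisfies **H1** throughout. A process satisfying **H2** to **H4** is called *admissible*. We set
$$\rho=\frac1{\nu+1},\qquad \sigma^2=\|f\|_\infty\int_{\mathbb R^d}K^2(\|v\|)\,dv .$$

### Comments on these assumptions

1. **H2** and **H4** are the standing dependence assumptions of Abdillahi Isman et al. Their constants may depend on the process.
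2. **H1** and **H3** are weaker than the corresponding assumptions of that paper. In particular, the uniform kernel and signed kernels are allowed.

## 3 Asymptotic results

### 3.1 The bias term and a deviation inequality

In normal coordinates, $\mathbb E\widehat f_{n,h}(x)=\int K(\|v\|)f(\exp_x(hv))\,dv$. If $f\in C^2(\mathcal M)$, Taylor's formula and radial symmetry give the bound of Pelletier (2005),
$$\|\mathbb E\widehat f_{n,h}-f\|_\infty\le Ch^2. \tag{3.1}$$
All our positive results follow from the next inequality.

**Theorem 3.1** *For every admissible process and every $\varepsilon>0$, there is a constant $C$ with the following property. For all $n\ge3$ and $t>0$, with probability at least $1-C\big(nt^{-\nu-1}+(\log n)^{-2}\big)$,*
$$\Big|kh^d\Delta_k(h)-\sigma\sqrt{2kh^d\log h^{-d}}\Big|\le\varepsilon\sqrt{nh^d\log h^{-d}}+C\sqrt{nh^d\log\log n}+t$$
*simultaneously for $1\le k\le n$ and $n^{-1/d}\le h\le\bar h$.*

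In the rest of this section, $(h_n)$ is a deterministic sequence with
$$h_n\to0,\qquad nh_n^d/\log n\to\infty,$$
and we write $t_n=\sqrt{nh_n^d\log n}$.

### 3.2 Convergence in probability

**Theorem 3.2** *Every admissible process satisfies*
$$\Delta_n(h_n)=O_p\left(\sqrt{\frac{\log n}{nh_n^d}}+\frac{n^{\rho}}{nh_n^d}\right). \tag{3.2}$$
*Moreover:*

1. *$\Delta_n(h_n)=O_p\big(\sqrt{\log n/(nh_n^d)}\big)$ for every admissible process if and only if $n^\rho=O(t_n)$.*
2. *Suppose $\log(1/h_n)/\log\log n\to\infty$. Then $\sqrt{nh_n^d/(2\log h_n^{-d})}\,\Delta_n(h_n)\to\sigma$ in probability for every admissible process if and only if $n^\rho=o(t_n)$.*
3. *If $t_n=o(n^\rho)$ and $n^\rho=o(nh_n^d)$, then for some admissible process $\Delta_n(h_n)$ is not $o_p\big(n^\rho/(nh_n^d)\big)$.*

### 3.3 Almost sure convergence

The following is our main result.

**Theorem 3.3** *Suppose that $(t_n)$ is eventually nondecreasing, and consider the condition*
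$$\sum_{n\ge2}(nh_n^d\log n)^{-(\nu+1)/2}<\infty. \tag{3.3}$$

1. *If (3.3) holds, every admissible process satisfies*
$$\limsup_{n\to\infty}\ \sup_{h_n\le h\le\bar h}\sqrt{\frac{nh^d}{\log h^{-d}+\log\log n}}\ \Delta_n(h)<\infty\quad a.s. \tag{3.4}$$
*For every sequence $h_n^+\ge h_n$ with $\log(1/h_n^+)/\log\log n\to\infty$, it also satisfies*
$$\sup_{h_n\le h\le h_n^+}\left|\sqrt{\frac{nh^d}{2\log h^{-d}}}\ \Delta_n(h)-\sigma\right|\longrightarrow0\quad a.s. \tag{3.5}$$
2. *If (3.3) fails, there is an admissible process with uniform marginal distribution such that*
$$\limsup_{n\to\infty}\sqrt{\frac{nh_n^d}{\log n}}\ \|\widehat f_{n,h_n}-f\|_\infty=\infty\quad a.s.$$

**Corollary 3.4** *Consider admissible processes with $f\in C^2(\mathcal M)$. Under the conditions of Theorem 3.3(1), any bandwidths $\widehat h_n\in[h_n,\bar h]$, possibly data-driven, give*
$$\|\widehat f_{n,\widehat h_n}-f\|_\infty=O_{a.s.}\Big(\widehat h_n^2+\sqrt{\log n/(n\widehat h_n^d)}\Big).$$
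*For $h_n=(\log n/n)^{1/(d+4)}$, the bound $\|\widehat f_{n,h_n}-f\|_\infty=O_{a.s.}\big((\log n/n)^{2/(d+4)}\big)$ holds for all these processes if and only if $\nu\ge1+d/2$.*

The corollary contains Theorem 3.6 of Abdillahi Isman et al. as stated. Indeed, their hypothesis forces $h^d\ge n^{-(\nu-3)/(\nu+1)}$ eventually, and this lower bound satisfies (3.3).

## 4 Illustration

For the usual bandwidth $h_n=(\log n/n)^{1/(d+4)}$, the conditions on the mixing rate compare as follows.

| | General $d$ | $\mathbb S^2$ | $SO(3)$ |
|---|---|---|---|
| Abdillahi Isman et al., as used in the proof | $\nu>(d+2)(d+3)/2$ | $\nu>10$ | $\nu>15$ |
| Abdillahi Isman et al., as stated | $\nu>d+3$ | $\nu>5$ | $\nu>6$ |
| Corollary 3.4 | $\nu>2$ and $\nu\ge1+d/2$ | $\nu>2$ | $\nu\ge5/2$ |

Near the boundary, take $h_n^d=n^{-(\nu-1)/(\nu+1)}(\log n)^a$. Over the admissible class, the independent-data rate holds in probability exactly when $a\ge-1$. The limit $\sigma$ holds in probability exactly when $a>-1$. The rate and the limit hold almost surely exactly when $a>-(\nu-1)/(\nu+1)$.

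## 5 Conclusion

To first order, polynomial mixing affects the uniform error only through clusters of about $n^{1/(\nu+1)}$ observations in one window. Condition (3.3) says that such clusters are eventually negligible compared with the Gaussian fluctuations.

Our negative results concern the kernel estimator and are not minimax bounds over all estimators. We have not treated $\nu\le2$, where the covariances can contribute to the leading term of the variance.

## References

Abdillahi Isman, M., Nefzi, W., Mbaye, P., Khardani, S. and Yao, A.-F. Kernel density estimation for a stochastic process with values in a Riemannian manifold.

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Bae, E. and Polonik, W. (2026). Kernel smoothing on manifolds. arXiv:2601.16777.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

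Broder, A. Z. (1997). On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 21–29.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 41:2786–2819.

Dedecker, J., Kroll, M., Merlevède, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.*, 10:689–701.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 30:63–82.

Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.*, 33:1380–1403.

Giné, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 38:907–921.

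Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory*, 24:726–748.

Henry, G. and Rodriguez, D. (2009). Kernel density estimation on Riemannian manifolds: asymptotic results. *J. Math. Imaging Vision*, 34:235–239.

Liebscher, E. (1996). Strong convergence of sums of α-mixing random variables with applications to density estimation. *Stochastic Process. Appl.*, 65:69–80.

Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974.

Neumann, M. H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Ann. Statist.*, 26:2014–2048.

Pelletier, B. (2005). Kernel density estimation on Riemannian manifolds. *Statist. Probab. Lett.*, 73:297–304.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

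Stute, W. (1982). A law of the logarithm for kernel density estimators. *Ann. Probab.*, 10:414–422.

Varron, D. (2008). A limited in bandwidth uniformity for the functional limit law of the increments of the empirical process. *Electron. J. Stat.*, 2:1043–1064.

Yu, B. (1993). Density estimation in the $L^\infty$ norm for dependent data with applications to the Gibbs sampler. *Ann. Statist.*, 21:711–735.

## 6 Proofs

Throughout, $n$ is large. Constants $C$ may depend on $\mathcal M$, $K$, $\nu$, $\varepsilon$ and the law of the process. An interval of indices is a set of consecutive integers. We use four standard facts.

**(F1)** If $U,V$ are bounded and their $\sigma$-fields have mixing coefficient at most $a$, then $|\mathrm{Cov}(U,V)|\le4a\|U\|_\infty\|V\|_\infty$ (Rio, 2017, Chapter 1).

**(F2)** Let $Y_1,\dots,Y_N$ be centered and bounded by $M$, with mixing coefficients $\alpha_Y$, and let $v\ge\sum_{i,j}|\mathrm{Cov}(Y_i,Y_j)|$. If $r\ge1$ and the integer $q\ge1$ satisfy $4Mrq\le y$, then
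$$\mathbb P\Big(\Big|\sum_i Y_i\Big|\ge y\Big)\le4\Big(1+\frac{y^2}{16rv}\Big)^{-r/2}+\frac{32NM\alpha_Y(q)}y .$$
This is the bounded case of Theorem 6.2 of Rio (2017).

**(F3)** Let $(Z_i)_{i\le N}$ be a centered Gaussian vector with variances at most $v$, and let $Z^*=\max_i|Z_i|$. Then
$$\mathbb EZ^*\le\sqrt{2v\log(2N)},\qquad \mathbb P(|Z^*-\mathbb EZ^*|>y)\le2e^{-y^2/(2v)}$$
(Boucheron et al., 2013). If $\mathbb E(Z_i-Z_j)^2\ge2a^2$ for all $i\ne j$, the Sudakov–Fernique inequality gives $\mathbb EZ^*\ge(1-o(1))a\sqrt{2\log N}$ as $N\to\infty$ (Adler and Taylor, 2007, Theorem 2.2.3).

**(F4)** For $r\le\bar h$, the Voronoi cells of a maximal $r$-separated subset of $\mathcal M$ form a partition into at most $Cr^{-d}$ cells. Each cell lies within distance $r$ of its center and has volume between $r^d/C$ and $Cr^d$. A ball of radius $3r$ meets at most $C$ cells.

### Notation and covariances

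Write $S_I(g)=\sum_{i\in I}(g(X_i)-\mathbb Eg(X_0))$ and $S_k=S_{\{1,\dots,k\}}$. Fix a sufficiently large $C_0=C_0(K,\mathcal M)$. We say that $g$ has *size* $p\in(0,1]$ if $|g|\le C_0$ and $\int|g|\,d\mu\le C_0p$. Thus $g_{x,h}$ has size $h^d$.

If $g,g'$ have sizes $p,p'$, then **H2** to **H4** and (F1) give
$$|\mathrm{Cov}(g(X_0),g'(X_k))|\le C\min(pp',|k|^{-\nu}),\qquad k\ne0 .$$
The sum of these bounds is at most $C(pp')^{1-1/\nu}$. Hence the positive semidefinite form $\Gamma(g,g')=\sum_{k\in\mathbb Z}\mathrm{Cov}(g(X_0),g'(X_k))$ satisfies
$$\Gamma(g,g')=\mathbb E\,g(X_0)g'(X_0)+O\big((pp')^{1-1/\nu}\big). \tag{6.1}$$
Since $\nu>2$, we have for every finite set $I$
$$\sum_{i,j\in I}|\mathrm{Cov}(g(X_i),g(X_j))|\le C|I|p,\qquad \Gamma(g,g)\le Cp. \tag{6.2}$$
Since $\sum_k k^{1-\nu}<\infty$, we have for disjoint intervals $I,I'$
$$\mathbb ES_I(g)S_I(g')=|I|\,\Gamma(g,g')+O(1),\qquad \mathbb ES_I(g)S_{I'}(g')=O(1). \tag{6.3}$$

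We fix the parameters
$$\gamma=\frac{\rho}{100},\qquad \kappa=\frac{\rho(1-2/\nu)}{10^4d},\qquad D=n^{\rho+\gamma},$$
$$p_0=n^{2\rho-1-4\gamma},\qquad p_1=n^{2\rho-1+4\gamma},\qquad u(p)=n^{-4\kappa}\sqrt{np}.$$
Let $\ell$ and $b$ be the largest powers of two not exceeding $n^{1-10\kappa}$ and $n^\kappa$, respectively. Put $m=\lceil n/\ell\rceil\le3n^{10\kappa}$. Note that
$$\rho<\tfrac13,\qquad \gamma(\nu+1)=0.01,\qquad \kappa\le\gamma/100,\qquad 100\kappa\le0.01(1-2/\nu),\qquad p_1\le n^{-0.32}.$$

### Three lemmas

**Lemma 6.1** *Let $g$ have size $p\in[p_0,1]$, and let $I$ be an interval with $n^\rho\le|I|\le\ell$. Then*
$$\mathbb P(|S_I(g)|>y)\le Cn^{-100\kappa}|I|p/y^2\qquad\text{for }y\ge u(p), \tag{6.4}$$
$$\mathbb E\,S_I(g)^2\mathbf 1\{|S_I(g)|>u(p)\}\le Cn^{-99\kappa}|I|p. \tag{6.5}$$

*Proof.* Put $A=|I|p/y^2$, so that $A\le n^{-2\kappa}$. We apply (F2) with $r=2+1/\kappa$ and $q$ of order $y$. Whenever $v\le C|I|p$, its first term is at most $CA^{r/2}\le CA/n$. Also,
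$$|I|y^{-\nu-1}=Ap^{-1}y^{1-\nu}\le A\,n^{0.01}\,n(np)^{-(\nu+1)/2}. \tag{6.6}$$
If $p\ge p_1$, the right side is at most $An^{-0.01}$. Then (6.4) follows from (F2) and (6.2).

Now let $p_0\le p<p_1$, so that the right side of (6.6) is at most $An^{0.03}$. Cut $I$ into consecutive intervals $J_j$ of length $s=\lceil n^{\rho/2}\rceil$, the last possibly shorter. Put
$$Y_j=\sum_{i\in J_j}g(X_i),\qquad N_j=\sum_{i\in J_j}|g(X_i)|,\qquad Y_j'=Y_j\mathbf 1\{N_j>2C_0\},\qquad Y_j''=Y_j-Y_j'.$$
When $N_j>2C_0$, the diagonal terms make up at most half of $N_j^2$. Thus **H4** gives $\mathbb E(Y_j')^2\le Cs^2p^2$. It also gives $\mathbb EN_jN_{j'}\le Cs^2p^2$ for $j\ne j'$.

For either sequence $(Y_j')$ or $(Y_j'')$, the covariance at lag $k\ge1$ is therefore bounded in absolute value by $Cs^2\min\{p^2,((k-1)s)^{-\nu}\}$. Summing,
$$\mathrm{Var}\Big(\sum_jY_j'\Big)\le C|I|p\,(sp+p^{1-2/\nu})\le Cn^{-100\kappa}|I|p .$$
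Chebyshev's inequality at level $y/2$ handles this part.

The $Y_j''$ are bounded by $2C_0$, and $\mathbb E(Y_j'')^2\le 2C_0\mathbb EN_j\le Csp$. So (F2) applies to their centered versions at level $y/2$, with $v\le C|I|p$ and $\alpha_Y(q)\le\alpha((q-1)s)$. Its second term is at most
$$C|I|(sy)^{-\nu-1}\le CAn^{0.03-1/2}.$$
This proves (6.4). Integrating (6.4) and using $|S_I(g)|\le2C_0n$ gives (6.5). ∎

The next lemma controls short intervals. Let $S^*(g)$ be the maximum of $|S_J(g)|$ over intervals $J\subset[1,2n]$ with $|J|\le D$. The random-sign step in the proof is an elementary form of the Hilbert space covariance inequality of Dehling and Philipp (1982).

**Lemma 6.2** *Let $t\ge n^\rho$. With probability at least $1-C(nt^{-\nu-1}+n^{-1/4})$,*
$$S^*(g)\le C\big(t+\sqrt{nh^d}\big)$$
*for all $h\le\bar h$ and all $g$ bounded by $C_0$ and vanishing outside a ball of radius $3h$.*

*Proof.* Always $S^*(g)\le2C_0D$, and $D\le\sqrt{np_1}$. We may therefore assume that $h^d\le p_1$ and that $t\le D$ is an integer.

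Take the partition (F4) with $r=p_1^{1/d}$. For a cell $c$ and $1\le j\le\lceil2n/t\rceil$, let $N_j(c)$ count the indices $i\in((j-1)t,jt]$ with $X_i\in c$. Put $w=tn^{-\gamma}\ge2$ and $N_j'(c)=N_j(c)\mathbf 1\{N_j(c)>w\}$. By **H4**,
$$\mathbb EN_j'(c)\le\frac{\mathbb E\,N_j(c)(N_j(c)-1)}{w-1}\le Ctn^\gamma p_1^2 .$$
For any signs $(\epsilon_c)$, we have $|\sum_c\epsilon_cN_j'(c)|\le t$. Apply (F1) to two such sums and average over independent uniform signs. This gives
$$\sum_c\mathrm{Cov}\big(N_j'(c),N_{j+k}'(c)\big)\le4t^2\alpha((k-1)t),\qquad k\ge2 .$$
Consequently, the variable $\Xi=\sum_j\sum_{2\le k\le3n^\gamma}\sum_cN_j'(c)N_{j+k}'(c)$ satisfies
$$\mathbb P(\Xi>t^2)\le\frac{\mathbb E\,\Xi}{t^2}\le C\frac nt\big(t^{-\nu}+n^{3\gamma}p_1^3\big)\le C\big(nt^{-\nu-1}+n^{5.15\rho-2}\big),$$
and $5.15\rho-2<-1/4$.

Suppose $\Xi\le t^2$. An interval $J$ with $|J|\le D$ meets at most $3n^\gamma$ of the intervals $((j-1)t,jt]$. For a fixed cell $c$, let $\Sigma$ be the sum of $N_j'(c)$ over these $j$. Then $\Sigma^2\le3t\Sigma+2\Xi$, so $\Sigma\le4t$. Each cell is thus visited at most $4t+3n^\gamma w=7t$ times during $J$.

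The support of $g$ meets at most $C$ cells, and the centering contributes at most $CDp_1\le Ct$. ∎

The third lemma replaces the union bound. It uses Broder's (1997) representation of the overlap of two sets by a random ordering.

**Lemma 6.3** *Let $B_1,\dots,B_N$ be random subsets of a finite set $T$, with $\mathbb P(x\in B_j)\le\omega$ for all $x,j$. Suppose that, for every $j$, the mixing coefficient between $(B_1,\dots,B_j)$ and $(B_{j+1},\dots,B_N)$ is at most $a$. Then, for every integer $k\ge1$,*
$$\mathbb P\big(\text{some }x\in T\text{ lies in at least }2^k\text{ of the }B_j\big)\le16kN^5|T|^{1/k}(a+\omega).$$

*Proof.* Put $\mathcal J(A,B)=|A\cap B|/|A\cup B|$, with $0/0=0$. Give $T$ a uniform random order and independent uniform signs. Let $\phi(A)$ be the sign of the first element of $A$, with $\phi(\emptyset)=0$. The average of $\phi(A)\phi(B)$ over the order and the signs is $\mathcal J(A,B)$.

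Let $A,B$ be random sets with mixing coefficient at most $a$, and let $B^*$ be a copy of $B$ independent of $A$. Applying (F1) for each fixed $\phi$ and averaging gives
$$\mathbb E\mathcal J(A,B)\le4a+\mathbb E\mathcal J(A,B^*)\le4a+\max_x\mathbb P(x\in B). \tag{6.7}$$
The last step uses $\mathcal J(A,B^*)\le|A\cap B^*|/|A|$.

For an interval $J\subset[1,N]$, let $A_r(J)$ be the set of points lying in at least $2^r$ of the sets $B_j$, $j\in J$. Any given point belongs to $A_r(J)$ with probability at most $N\omega$. Put $\epsilon_0=|T|^{-1/k}/(4N)$. By (6.7) and Markov's inequality, outside an event of probability at most $kN^3(4a+N\omega)/\epsilon_0$,
$$\mathcal J\big(A_r(J'),A_r(J'')\big)\le\epsilon_0$$
for all $0\le r<k$ and all disjoint adjacent intervals $J',J''$.

If $x\in A_{r+1}(J)$, then one of the fewer than $N$ cuts of $J$ into two intervals $J',J''$ has $x\in A_r(J')\cap A_r(J'')$. Outside the exceptional event, it follows that
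$$\max_J|A_{r+1}(J)|\le2N\epsilon_0\max_J|A_r(J)| .$$
Hence $|A_k([1,N])|\le(2N\epsilon_0)^k|T|<1$. ∎

### Simultaneous truncation

For $g$ with a specified size $p\in[p_0,1]$, let $U_i(g)=S_{((i-1)\ell,i\ell]}(g)$. Define
$$V_i(g)=U_i(g)\mathbf 1\{|U_i(g)|\le u(p)\}-\mathbb E\,U_i(g)\mathbf 1\{|U_i(g)|\le u(p)\},\qquad W_j(g)=\sum_{i=1}^jV_i(g).$$
For $j\le m$ we have the deterministic bound
$$|W_j(g)|\le2m\,u(p)\le6n^{6\kappa}\sqrt{np}. \tag{6.8}$$

**Lemma 6.4** *Let $\mathcal G$ be a collection of at most $n^{2d+5}$ functions, each with a specified size $p\in[p_0,1]$. With probability at least $1-Cn^{-\kappa}$, for all $g\in\mathcal G$ and $k\le n$,*
$$|S_k(g)-W_{\lfloor k/\ell\rfloor}(g)|\le C\big(\sqrt{np}+S^*(g)\big).$$

*Proof.* Put $\ell_i=\ell b^{-i}$, and let $i^*$ be the first index with $\ell_{i^*}\le D$. Then $i^*\le2/\kappa$ and $\ell_{i^*}\ge n^{\rho+\gamma-\kappa}$.

For $0\le i\le i^*$, divide $(0,m\ell]\subset(0,2n]$ into consecutive *level-$i$ blocks* of length $\ell_i$. A *family* is either the set of all $m$ level-$0$ blocks, or the set of the $b$ level-$i$ blocks inside one level-$(i-1)$ block. There are at most $2n/\ell_i$ families of level $i$, each with at most $m$ members.

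Call a block $I$ *large for $g$* if $|S_I(g)|>u(p)$. By (6.4), a given level-$i$ block is large for a given $g$ with probability at most $Cn^{-92\kappa}\ell_i/n$.

We apply Lemma 6.3 to the sets $\{g\in\mathcal G: I\text{ is large for }g\}$, separately for the odd and the even members $I$ of each family. We take $a=\alpha(\ell_i)$ and the exponent $k_0=\lceil(2d+5)/\kappa\rceil$, so that $|\mathcal G|^{1/k_0}\le n^\kappa$. The total exceptional probability is at most
$$C\sum_{i\le i^*}\frac n{\ell_i}\,n^{51\kappa}\Big(\ell_i^{-\nu}+n^{-92\kappa}\frac{\ell_i}n\Big)\le Cn^{51\kappa}\big(n^{-(\gamma-\kappa)(\nu+1)}+n^{-92\kappa}\big)\le Cn^{-\kappa}.$$
Outside this event, every $g\in\mathcal G$ has at most $R=2^{k_0+1}$ large blocks in each family.

Let $M_i$ be the maximum of $|S_J(g)|$ over initial segments $J$ of level-$i$ blocks, whole blocks included. Then
$$M_i\le b\,u(p)+(R+1)M_{i+1},\qquad M_{i^*}\le S^*(g).$$
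Since $R$ and $i^*$ are bounded and $b\,u(p)\le\sqrt{np}$, we get $M_0\le C(\sqrt{np}+S^*(g))$.

Removing from $S_k(g)$ the large level-$0$ blocks and the final incomplete block changes it by at most $(R+1)M_0$. By (6.5) and $\mathbb EU_i(g)=0$, the centering terms in $W_j(g)$ total at most $Cmn^{-99\kappa}\ell p/u(p)\le C\sqrt{np}$. ∎

### Proof of Theorem 3.1

It suffices to treat large $n$ and $t\ge n^\rho$, and to obtain $Ct$ in place of $t$. Rescaling $t$ and enlarging $C$ then gives the statement, whose probability bound is trivial in the remaining cases.

**Step 1: nets.** For $\delta\le1/10$, let
$$\mathcal H_\delta=\{\bar h(1+\delta)^{-j}:j\ge0\}\cap[n^{-1/d},\bar h].$$
For $h\in\mathcal H_\delta$, let $\mathcal N_\delta(h)$ be a maximal $\delta h$-separated subset of $\mathcal M$. Then $|\mathcal H_\delta|\le C\delta^{-1}\log n$ and $|\mathcal N_\delta(h)|\le C(\delta h)^{-d}$.

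For $z=(x,h)$ with $h\in[n^{-1/d},\bar h]$, define $\Pi_\delta z=z'=(x',h')$ as follows: $h'$ is the smallest element of $\mathcal H_\delta$ not less than $h$, and $x'$ is a nearest point to $x$ in $\mathcal N_\delta(h')$.

Write $r'=d(x',y)/h'$. Both $g_z(y)$ and $g_{z'}(y)$ vanish if $r'>2$, and otherwise $|d(x,y)/h-r'|\le4\delta$. Let $v_K(r)$ be the variation of $K$ on $[0,r]$, with $v_K(r)=0$ for $r<0$. Since $1/\theta$ is smooth,
$$|g_z(y)-g_{z'}(y)|\le e_{z'}(y):=C\big[\delta+v_K(r'+4\delta)-v_K(r'-4\delta)\big]\mathbf 1\{r'\le2\}. \tag{6.9}$$
We have $\int[v_K(r+4\delta)-v_K(r-4\delta)]\,dr\le8\delta\,v_K(\infty)$. Polar coordinates therefore show that $e_{z'}$ has size $\delta h'^d$.

We use three meshes: $\delta_1=1/n$, $\delta_2=n^{-14\kappa}$ and $\delta_3=1/\log n$.

**Step 2: reduction to truncated sums.** Write $z_i=\Pi_{\delta_i}z$ for $i=1,2$, and let $\tilde h$ be the bandwidth of $z_2$. By (6.9), for $k\le n$,
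$$|S_k(g_z)-S_k(g_{z_1})|\le S_k(e_{z_1})+2k\,\mathbb Ee_{z_1}(X_0)\le|S_k(e_{z_1})|+C .$$
For each pair $(z_1,z_2)$ that occurs, put into $\mathcal G$:

- the functions $e_{z_1}$ and $g_{z_1}-g_{z_2}$, with specified size $\max(p_0,\delta_2\tilde h^d)$;
- the function $g_{z_2}$, with specified size $\max(p_0,\tilde h^d)$.

There are at most $n^{2d+5}$ functions in all, and those attached to $z$ vanish outside $B(x,3h)$. For the first two functions, (6.8) gives $|W_j|\le C(n^\rho+\sqrt{nh^d})$.

As $x$ varies, $z_2$ ranges over all of $\mathcal N_{\delta_2}(\tilde h)\times\{\tilde h\}$. Lemmas 6.2 and 6.4 thus show that, with probability at least $1-C(nt^{-\nu-1}+n^{-\kappa})$,
$$\Big|kh^d\Delta_k(h)-\max_{x\in\mathcal N_{\delta_2}(\tilde h)}|W_{\lfloor k/\ell\rfloor}(g_{x,\tilde h})|\Big|\le C\big(t+\sqrt{nh^d}\big) \tag{6.10}$$
for all $k$ and $h$ in the theorem.

If $\tilde h^d<p_0$, the maximum in (6.10) is at most $Cn^\rho$ by (6.8), and so is $\sigma\sqrt{2kh^d\log h^{-d}}$. It remains to treat $\tilde h^d\ge p_0$.

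**Step 3: Gaussian comparison.** We combine Lindeberg's method for mixing sequences (see Rio, 2017) with the smooth maximum, as used by Chernozhukov et al. (2013).

Let $T$ consist of the triples $\tau=(j,x,h)$ with $0\le j\le n/\ell$, $h\in\mathcal H_{\delta_2}$, $h^d\ge p_0$ and $x\in\mathcal N_{\delta_2}(h)$. Then
$$|T|\le Cm\,\delta_2^{-d-1}p_0^{-1}\log n\le n^{1-\rho}.$$
Let $Z$ be a centered Gaussian process, independent of the data, with
$$\mathbb EZ(s,x,h)Z(s',x',h')=\min(s,s')\,(hh')^{-d/2}\,\Gamma(g_{x,h},g_{x',h'}).$$
For $1\le i\le m$, define vectors in $\mathbb R^T$ by
$$\xi_i(\tau)=\mathbf 1_{\{i\le j\}}\frac{V_i(g_{x,h})}{\sqrt{nh^d}},\qquad \eta_i(\tau)=\mathbf 1_{\{i\le j\}}\Big[Z\big(\tfrac{i\ell}n,x,h\big)-Z\big(\tfrac{(i-1)\ell}n,x,h\big)\Big].$$
Put $\xi=\sum_i\xi_i$, $\eta=\sum_i\eta_i$ and $w_i=\xi_1+\dots+\xi_i$, with $\xi_i=w_i=0$ for $i\le0$.

The $\eta_i$ are independent. We have $\|\xi_i\|_\infty\le2n^{-4\kappa}$, and (F3) gives $\mathbb E\|\eta_i\|_\infty^3\le Cn^{-12\kappa}$. Define
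$$Q_i(\tau,\tau')=\xi_{i-1}(\tau)\xi_i(\tau')+\tfrac12\xi_i(\tau)\xi_i(\tau')-\tfrac12\mathbb E\,\eta_i(\tau)\eta_i(\tau').$$
By (6.5), $\|U_i(g_{x,h})-V_i(g_{x,h})\|_2\le Cn^{-49\kappa}\sqrt{\ell h^d}$. Together with (6.2) and (6.3), this gives
$$|\mathbb EQ_i(\tau,\tau')|\le Cn^{-49\kappa}+C/(np_0)\le Cn^{-12\kappa}.$$

Let $F\in C^3(\mathbb R^T)$. Suppose that, for each order $1,2,3$, the sum of the absolute values of its partial derivatives is everywhere at most $\Lambda$. The functions $F_i(w)=\mathbb EF(w+\eta_{i+1}+\dots+\eta_m)$ have the same property, and
$$\mathbb EF(\xi)-\mathbb EF(\eta)=\sum_{i=1}^m\mathbb E\big[F_i(w_{i-1}+\xi_i)-F_i(w_{i-1}+\eta_i)\big].$$
Expand the $i$th term to second order at $w_{i-1}$. Then expand the gradient at $w_{i-2}$, and move all Hessians to $w_{i-3}$. The result is
$$\sum_\tau\mathbb E\big[\partial_\tau F_i(w_{i-2})\,\xi_i(\tau)\big]+\sum_{\tau,\tau'}\mathbb E\big[\partial^2_{\tau\tau'}F_i(w_{i-3})\,Q_i(\tau,\tau')\big]+O(\Lambda n^{-12\kappa}).$$
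In each expectation, the two factors are separated by a block of length $\ell$. By (F1), the whole expression is $O\big(\Lambda|T|^2\alpha(\ell)+\Lambda n^{-12\kappa}\big)$. Since $|T|^2\alpha(\ell)\le Cn^{20\kappa-2\rho}\le Cn^{-12\kappa}$, summing over $i$ gives
$$|\mathbb EF(\xi)-\mathbb EF(\eta)|\le C\Lambda n^{-2\kappa}. \tag{6.11}$$

Now consider
$$\Phi(w)=\max_{j,h}\Big\{\Big|\max_x|w(j,x,h)|-\sigma\sqrt{2(j\ell/n)\log h^{-d}}\Big|-\varepsilon\sqrt{\log h^{-d}}\Big\}.$$
Writing absolute values as maxima over signs, $\Phi$ consists of two layers of maxima, each with at most $2n$ terms. Replace each $\max_i a_i$ by $\beta^{-1}\log\sum_ie^{\beta a_i}$, with $\beta=\log(2n)$. This yields a function $\widetilde\Phi$ with $|\widetilde\Phi-\Phi|\le2$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $y\in\mathbb R$, the function $F=\chi(\widetilde\Phi-y-2)$ lies between $\mathbf 1\{\Phi>y+5\}$ and $\mathbf 1\{\Phi>y\}$. For the smooth maximum, the absolute partial derivatives of order $r\le3$ sum to at most $6\beta^{r-1}$. The chain rule therefore allows $\Lambda=C\log^2n$, and (6.11) gives
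$$\mathbb P(\Phi(\xi)>y+5)\le\mathbb P(\Phi(\eta)>y)+Cn^{-\kappa}. \tag{6.12}$$

**Step 4: the Gaussian maximum.** We have $\eta(j,x,h)=Z(s,x,h)$ with $s=j\ell/n$. Put $s'=\delta_3\lceil s/\delta_3\rceil\le2$ and $(x',h')=\Pi_{\delta_3}(x,h)$.

By (6.2) and (6.9), $Z(s,x,h)-Z(s',x',h')$ has variance at most $C/\log n$. So all these differences are bounded by $C$ with probability at least $1-1/n$. The map $x\mapsto x'$ sends $\mathcal N_{\delta_2}(h)$ onto $\mathcal N_{\delta_3}(h')$, because $\delta_2h<\delta_3h'/2$.

There are at most $C\log^3n$ pairs $(s',h')$. Put $A(h')=\mathbb E\max_{x\in\mathcal N_{\delta_3}(h')}|Z(1,x,h')|$. By (F3), with probability at least $1-C(\log n)^{-2}$,
$$\Big|\max_x|\eta(j,x,h)|-\sqrt{s'}A(h')\Big|\le C\sqrt{\log\log n}\qquad\text{for all }j,h. \tag{6.13}$$

We now estimate $A$. By (6.1), normal coordinates and the uniform continuity of $f$,
$$\mathrm{Var}\,Z(1,x,h)\longrightarrow f(x)\int K^2(\|v\|)\,dv\qquad(h\to0),$$
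uniformly in $x$. Since $|\mathcal N_{\delta_3}(h)|\le Ch^{-d}\log^dn$, (F3) gives
$$A(h)\le(\sigma+o(1))\sqrt{2\log h^{-d}}+C\sqrt{\log\log n}.$$

For the lower bound, fix $0<\sigma'<\sigma$ and a ball on which $f\int K^2>\sigma'^2$. For small $h$, this ball contains at least $ch^{-d}$ points of $\mathcal N_{\delta_3}(h)$ at mutual distances greater than $2h$, where $c>0$ depends on the ball. Their kernels have disjoint supports, so (6.1) bounds the corresponding covariances by $Ch^{d(1-2/\nu)}=o(1)$. By (F3),
$$A(h)\ge(\sigma'-o(1))\sqrt{2\log h^{-d}}.$$

These $o(1)$ terms are uniform in $n$, and bandwidths bounded away from zero are absorbed by $C\sqrt{\log\log n}$. Thus, for all $h\in\mathcal H_{\delta_3}$,
$$\big|A(h)-\sigma\sqrt{2\log h^{-d}}\big|\le\tfrac\varepsilon2\sqrt{\log h^{-d}}+C\sqrt{\log\log n}.$$
Also $\big|\sqrt{s'\log h'^{-d}}-\sqrt{s\log h^{-d}}\big|\le C$. Combining these bounds with (6.13) and (6.12),
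$$\mathbb P\big(\Phi(\xi)>C\sqrt{\log\log n}\big)\le C(\log n)^{-2}. \tag{6.14}$$

Finally, $W_j(g_{x,\tilde h})=\sqrt{n\tilde h^d}\,\xi(j,x,\tilde h)$. For $j=\lfloor k/\ell\rfloor$, we have $|k-j\ell|\le n^{1-10\kappa}$ and $h\le\tilde h\le(1+\delta_2)h$. Hence
$$\Big|\sqrt{j\ell\,\tilde h^d\log\tilde h^{-d}}-\sqrt{kh^d\log h^{-d}}\Big|\le C\sqrt{nh^d}.$$
The theorem follows from (6.10) and (6.14). ∎

### A process with clusters

Long stays near one point are the classical way to show that a mixing condition is sharp; see Doukhan et al. (1994). Here they must also be compatible with **H4** at all scales.

**Lemma 6.5** *There is $c_K>0$ with the following property. Let $n_i,L_i$ be positive integers with $(L_i)$ nondecreasing and $2L_i\le n_i$. Let $a_i\in(0,\bar h]$ tend to $0$, let $\pi_i\in(0,1]$, and put $q_i=\pi_i/n_i$. Suppose that*
$$\sum_iq_iL_ia_i^{-d}<\infty,\qquad\sum_{i:L_i>k}q_iL_i=O(k^{-\nu}),\qquad \frac{n_ia_i^d}{L_i^2}\to0. \tag{6.15}$$
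*Then there are an admissible process with uniform marginal and independent events $E_i$ such that*
$$\mathbb P(E_i)\ge\pi_i/3,\qquad \mathbb P\big(E_i\cap\{n_ia_i^d\Delta_{n_i}(a_i)<c_KL_i\}\big)=o(\pi_i).$$

*Proof.* By **H1**, $K$ is positive at some continuity point $r_0\in(0,1)$. Choose $c_K,r_1>0$ with $K\ge4c_K$ on $[r_0-r_1,r_0+r_1]\subset(0,1)$. Let $\mathcal P_i$ be the partition (F4) with $r=r_1a_i$. For each cell $c\in\mathcal P_i$, choose a point $x(c)$ at distance $r_0a_i$ from its center. For large $i$, we have $g_{x(c),a_i}\ge3c_K$ on $c$.

*Construction.* A *run of type $i$* is a pair $(i,J)$, where $J\subset\mathbb Z$ is an interval of length $L_i$. Each such run is active with probability $q_i$. It also carries a label $c\in\mathcal P_i$, chosen with probability $\mu(c)/\mu(\mathcal M)$. All these choices are independent.

Since $\sum q_iL_i<\infty$, each time $s$ lies in finitely many active runs. If there are any, the one of highest type governs $s$, with ties broken by the latest start. Using fresh independent randomness for each $s$, draw $X_s$ uniformly from the label of the governing run, or from $\mathcal M$ if there is none. The process is stationary and has uniform marginal.

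*Admissibility.* Condition on the set of active runs. Two observations are then independent and uniform unless the same run governs both. For type $i$, this has probability at most $q_iL_i$ and gives a joint density at most $Ca_i^{-d}$. So **H4** follows from (6.15).

Deactivating all runs that contain both $0$ and $k$ makes $(X_s)_{s\le0}$ and $(X_s)_{s\ge k}$ independent. This changes the process with probability at most $\sum_{L_i>k}q_iL_i$. Hence $\alpha(k)\le3\sum_{L_i>k}q_iL_i$, which gives **H2**.

*Deviations.* Let $E_i$ be the event that some type-$i$ run contained in $[1,n_i]$ is active. These events are independent, and $\mathbb P(E_i)\ge1-e^{-\pi_i/2}\ge\pi_i/3$.

Condition on a particular such run $(i,J)$ being active with label $c$, and put $g=g_{x(c),a_i}$. Another active run of type at least $i$ meets $J$ with probability at most $2\sum_{j\ge i}q_jL_j=o(1)$. If none does, then $S_J(g)\ge2c_KL_i$ for large $i$.

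The observations outside $J$ are independent of this conditioning. By (6.2) and Chebyshev's inequality, $|S_{[1,n_i]\setminus J}(g)|>c_KL_i$ has probability at most $Cn_ia_i^d/L_i^2=o(1)$. Summing over the at most $n_i$ runs, each active with probability $q_i$, proves the last assertion. ∎

### Proof of Theorem 3.2

Theorem 3.1 with $t=Rn^\rho$ and $R$ large gives (3.2). It also gives the sufficiency in parts 1 and 2.

For the converses, suppose that along a subsequence
$$t_n\le\lambda_n=O(n^\rho),\qquad\lambda_n=o(nh_n^d).$$
Choose $n_i$ in this subsequence, and put $a_i=h_{n_i}$, $L_i=\lceil\lambda_{n_i}/c_K\rceil$ and $\pi_i=1$. Take the $n_i$ so sparse that $L_{i+1}\ge2L_i$ and $L_i\le2^{-i}n_ia_i^d$.

Then $q_iL_i\le CL_i^{-\nu}$ and $n_ia_i^d/L_i^2\le C/\log n_i$, so (6.15) holds. Lemma 6.5 gives an admissible process with
$$\liminf_i\mathbb P\big(n_ia_i^d\Delta_{n_i}(a_i)\ge\lambda_{n_i}\big)\ge1/3 .$$
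It remains to choose $\lambda_n$, recalling that $t_n=o(nh_n^d)$.

1. If $n^\rho/t_n\to\infty$ along a subsequence, take $\lambda_n=\min\{n^\rho,\sqrt{t_n\,nh_n^d}\}$. Then $\lambda_n/t_n\to\infty$.
2. If $t_n=O(n^\rho)$ along a subsequence, take $\lambda_n=(1+2\sigma)t_n$, with $\sigma$ computed for the uniform density. This excludes the limit $\sigma$, because $\log h_n^{-d}\le\log n$.
3. For part 3, take $\lambda_n=n^\rho$. ∎

### Proof of Theorem 3.3

**Proof of part 1.** Put $t_n'=\min(t_n,n^{2/5})$. This sequence is eventually nondecreasing, and $\sum_n(t_n')^{-\nu-1}<\infty$. By condensation, $\sum_j2^j(t'_{2^{j-1}})^{-\nu-1}<\infty$.

Considering separately $h^d\le n^{-1/5}$ and $h^d>n^{-1/5}$, we get
$$t_n'\le\sqrt{5nh^d\log h^{-d}}\qquad(h_n\le h\le\bar h).$$
Apply Theorem 3.1 with sample size $2^j$ and $t=\varepsilon t'_{2^{j-1}}$, and use it at the indices $n\in(2^{j-1},2^j]$. By the Borel–Cantelli lemma, almost surely, for all large $n$ and all $h\in[h_n,\bar h]$,
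$$\Big|nh^d\Delta_n(h)-\sigma\sqrt{2nh^d\log h^{-d}}\Big|\le4\varepsilon\sqrt{nh^d\log h^{-d}}+C\sqrt{nh^d\log\log n}.$$
Taking $\varepsilon=1$ gives (3.4). Letting $\varepsilon\to0$ along a sequence gives (3.5).

**Proof of part 2.** We have $t_n\to\infty$. For each interval $(2^{j-1},2^j]$ that $(t_n)$ meets, take the last $n$ for which $t_n$ lies in it. After discarding finitely many terms, this gives $n_1<n_2<\cdots$ with $t_{n_{i+2}}\ge2t_{n_i}$.

The terms of (3.3) for which $t_n$ lies in the same interval as $t_{n_i}$ sum to at most $n_i(t_{n_i}/2)^{-\nu-1}$. Hence $\sum_in_it_{n_i}^{-\nu-1}=\infty$.

Put $a_i=h_{n_i}$. Since $t_{n_i}=o(n_ia_i^d)$, we can choose successive disjoint finite intervals of indices $G_1,G_2,\dots$ such that the numbers
$$L_i=\lceil rt_{n_i}\rceil,\qquad\pi_i=\min(1,n_iL_i^{-\nu-1})\qquad(i\in G_r)$$
satisfy
$$L_i\le2^{-r}n_ia_i^d,\qquad 1\le\sum_{i\in G_r}\pi_i\le2 .$$
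Discard all other indices.

We check (6.15). The first sum is at most $\sum_r2^{1-r}$. The second condition holds because $q_iL_i\le L_i^{-\nu}$ and $L_{i+2}\ge2(L_i-1)$. The third holds because $n_ia_i^d/L_i^2\le1/\log n_i$.

For the process of Lemma 6.5, with probability at least $1-e^{-1/3}-o(1)$ as $r\to\infty$, some $i\in G_r$ satisfies
$$n_ia_i^d\Delta_{n_i}(a_i)\ge c_K\,r\,t_{n_i}.$$
Thus $\limsup_n nh_n^d\Delta_n(h_n)/t_n=\infty$ with positive probability. This event is unaffected by finitely many observations, and a strongly mixing process has a trivial tail $\sigma$-field. Its probability is therefore one.

Finally, the estimator is unbiased for the uniform density, so $\Delta_n(h_n)=\|\widehat f_{n,h_n}-f\|_\infty$. ∎

### Proof of Corollary 3.4

The first assertion follows from (3.1) and (3.4). For $h_n=(\log n/n)^{1/(d+4)}$, the general term of (3.3) is
$$n^{-2(\nu+1)/(d+4)}(\log n)^{-(d+2)(\nu+1)/(d+4)} .$$
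The series converges if $\nu>1+d/2$ and diverges if $\nu<1+d/2$. At equality, the term is $n^{-1}(\log n)^{-(d+2)/2}$, which is summable. The two parts of Theorem 3.3 complete the proof. ∎
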